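# Minimax Rates for Learning the Infinitesimal Generator of Diffusion Processes in the Energy Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimation of the resolvent of a diffusion generator from $n$ independent samples of the invariant distribution, when the diffusion coefficient is known and the drift is not. Under regularity, spectral decay and embedding conditions with exponents $\alpha,\beta,\tau$, Kostic, Lounici, Halconruy, Devergne and Pontil obtained the energy-norm rate $n^{-\alpha/(2(\alpha+\beta))}$ for $\alpha\ge\tau$ and $n^{-\alpha/(2(\tau+\beta))}$ for $\alpha<\tau$, and left optimality open. We show that the first rate is minimax optimal and the second is not. For $\alpha<\tau$ the minimax rate is
$$n^{-\frac{\alpha}{2(\tau+\alpha\beta/\tau)}}.$$
It is attained by reduced rank regression, with a bound that holds for all ranks at once, has no logarithmic factor and needs no singular value gap. The lower bound comes from Langevin dynamics with a rarely sampled potential barrier. We obtain the same optimal rate for eigenfunctions, including those outside the reproducing kernel Hilbert space, and a faster rate for eigenvalues.

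## 1 Introduction

The slow time scales and metastable states of a reversible diffusion are encoded in the leading eigenpairs of its infinitesimal generator. When the diffusion coefficient is known, the Dirichlet form of the process is an expectation under the invariant distribution. These eigenpairs can then be learned from equilibrium samples alone.

Kostic et al. [1] built a statistical theory on this fact. They regress the resolvent of the generator on a reproducing kernel Hilbert space (RKHS) and measure the error in the energy norm. Their main result [1, Theorem 2] leaves three questions.

- Are its rates optimal? The paper names this as an open direction.
- Is the dependence of its constant on a singular value gap necessary? This dependence prevents the rank from growing with the sample size.
- Can eigenpairs be learned in the misspecified setting? The accompanying spectral bounds require $\alpha\ge1$, and at a fixed rank they contain a bias that does not vanish with $n$.

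We answer all three. The problem differs from regression because its noise is proportional to the gradient of the unknown function. In the misspecified regime this gradient can be large exactly where the leverage of the kernel is large. The minimax rate is decided by how much the two can overlap.

**Related work.** Pillaud-Vivien and Bach [2] obtained the rate $n^{-1/4}$ for Langevin generators whose leading eigenfunctions lie in the RKHS. Reduced rank estimators were analyzed for transfer operators in [3] and for resolvents learned from trajectories in [4]. The latter paper notes in its Appendix C.6 that its technique gives no eigenvalue bounds for eigenfunctions outside the RKHS. Energy-space estimation of the resolvent in a given representation appears in [5]. To our knowledge, [1] remains the best result under its assumptions.

Minimax rates for eigenpairs of weighted Laplacians are known for Hölder densities bounded away from zero on a compact manifold [6, 7]. Those classes exclude the barriers responsible for our exponent.

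For scalar regression, Fischer and Steinwart [8] and Zhang, Li and Lin [9] established, in our notation, the optimal rate $n^{-\alpha/(2(\alpha+\beta))}$ when $\alpha+\beta>\tau$. Our Lemma 1 is an endpoint version, for gradients, of the $L^q$ embedding introduced in [9]. The statistical cost of sampling the gradient term in Ritz methods was pointed out by Lu et al. [10].

**Contributions.** **1)** We prove a gap-free error bound whose exponent is strictly better than that of [1] whenever $\alpha<\tau$ (Theorem 1). **2)** We derive eigenfunction and eigenvalue rates for every $\alpha\in(0,2]$, free of rank bias and metric distortion (Theorem 2). **3)** We prove matching lower bounds for the resolvent and for eigenfunctions (Theorem 3). They cover every triple of exponents that a diffusion with a continuous invariant density can satisfy (Proposition 2).

| | Kostic et al. [1] | This paper |
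|---|---|---|
| Exponent for $\alpha\ge\tau$ | $\frac{\alpha}{2(\alpha+\beta)}$ | the same, proved optimal |
| Exponent for $\alpha<\tau$ | $\frac{\alpha}{2(\tau+\beta)}$ | $\frac{\alpha}{2(\tau+\alpha\beta/\tau)}$, proved optimal |
| Rank | fixed, with a gap | all ranks, no gap |
| Eigenpairs | $\alpha\ge1$, with rank bias | all $\alpha$, no rank bias |

## 2 Background and the problem

**Generator and energy.** Let $\pi$ be a probability measure on $\mathcal X\subseteq\mathbb R^d$, and let $s:\mathcal X\to\mathbb R^{d\times p}$ be continuous. Let $L$ be the self-adjoint operator on $\mathcal L^2_\pi$ associated with the closed Dirichlet form $\mathbb E_\pi|s^\top\nabla f|^2$. Fix $\mu>0$. The *energy space* $\mathcal W$ is the domain of this form, with the norm
$$\|f\|_{\mathcal W}^2=\mathbb E_\pi|Df|^2,\qquad Df=(\sqrt\mu f,\ s^\top\nabla f)\in\mathbb R^{1+p}.$$

**Spectral decomposition.** The resolvent $R=(\mu I-L)^{-1}$ is assumed compact. It satisfies $\langle Rf,g\rangle_{\mathcal W}=\langle f,g\rangle_{\mathcal L^2_\pi}$, so it is self-adjoint on $\mathcal W$ and $0\preceq R\preceq\mu^{-1}I$. Let $0=\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $L$. We write $\nu_i=(\mu-\lambda_i)^{-1}$ for those of $R$, and $e_i$ for corresponding eigenfunctions, orthonormal in $\mathcal W$.

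**Example (Langevin).** For $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t$ we have $s=I$ and $\pi\propto e^{-V}$. The same holds on a compact interval with reflecting endpoints.

**Learning in an RKHS.** Let $\mathcal H$ be a separable RKHS with a $\mathcal C^2$ kernel, contained and dense in $\mathcal W$. Let $Z:\mathcal H\to\mathcal W$ be the injection. Given $s$, the kernel, and an i.i.d. sample $x_1,\dots,x_n$ from $\pi$, we seek $G:\mathcal H\to\mathcal H$ with small error
$$\mathcal E(G)=\|RZ-ZG\|_{\mathcal H\to\mathcal W}.$$
We denote the singular values of $RZ$ by $\sqrt{\lambda_j^\star}$.

## 3 Empirical risk minimization

We use the estimators of [1] without modification. Define $\Phi(x):\mathcal H\to\mathbb R^{1+p}$ by $\Phi(x)h=Dh(x)$, and let $\Pi$ be the projector onto the first coordinate of $\mathbb R^{1+p}$. The covariances with respect to $\mathcal W$ and $\mathcal L^2_\pi$ are
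$$W=Z^*Z=\mathbb E[\Phi^*\Phi],\qquad C=Z^*RZ=\mu^{-1}\mathbb E[\Phi^*\Pi\Phi].$$
Let $\widehat W,\widehat C$ be the corresponding sample averages. Put $W_\gamma=W+\gamma I$ and $\widehat W_\gamma=\widehat W+\gamma I$; our $\gamma$ is the $\mu\gamma$ of [1]. The kernel ridge (KRR) and reduced rank (RRR) estimators are
$$\widehat G=\widehat W_\gamma^{-1}\widehat C,\qquad \widehat G^r=\widehat W_\gamma^{-1/2}[\![\widehat B]\!]_r,\qquad\text{where }\widehat B=\widehat W_\gamma^{-1/2}\widehat C.$$
Here $[\![\cdot]\!]_r$ is a rank-$r$ truncated SVD, with ties broken arbitrarily. We write $\widehat\sigma_j$ for the singular values of $\widehat B$. Note that $\widehat G^n=\widehat G$.

## 4 Spectral learning bounds

Let $Z=\sum_j\sigma_j\,z_j\otimes h_j$ be the SVD of the injection. By density, $(z_j)$ is an orthonormal basis of $\mathcal W$. For $t\ge0$ put $\|f\|_t^2=\sum_j\sigma_j^{-2t}\langle f,z_j\rangle_{\mathcal W}^2$. The following assumptions come from [1], with $\alpha\in(0,2]$ and $0<\beta\le\tau\le1$.

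**(BK)** *Boundedness.* $\|\Phi(x)\|_{\rm HS}^2\le c_{\mathcal W}$ for $\pi$-a.e. $x$.

**(RC)** *Regularity.* $C^2\preceq c_\alpha^2W^{1+\alpha}$.

**(SD)** *Spectral decay.* $\sigma_j^2\le c_\beta\,j^{-1/\beta}$ for all $j$.

**(KE)** *Kernel embedding.* $\sum_j\sigma_j^{2\tau}|Dz_j(x)|^2\le c_\tau$ for $\pi$-a.e. $x$.

We have stated two hypotheses in the form in which the proofs of [1] use them. First, (KE) is displayed there with $-z_jLz_j$ in place of $|s^\top\nabla z_j|^2$, and the two are identified in the proof of [1, Lemma 1]. With $\tau=1$, our (KE) follows from (BK). Second, density is stated there in $\mathcal L^2_\pi$, while the bias bound uses it in $\mathcal W$.

Set
$$\theta=1\wedge\frac\alpha\tau,\qquad \beta_\star=\theta\beta+(1-\theta)\tau,\qquad \gamma_n=n^{-\frac1{\alpha+\beta_\star}},\qquad \ell_n=\gamma_n^{-\theta\beta},$$
so that $\ell_n$ is a positive power of $n$. The rate is
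$$\varepsilon_n=\gamma_n^{\alpha/2}=\begin{cases}n^{-\frac{\alpha}{2(\alpha+\beta)}},&\alpha\ge\tau,\\[3pt] n^{-\frac{\alpha}{2(\tau+\alpha\beta/\tau)}},&\alpha<\tau.\end{cases}$$
The positive constants $c,c',n_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\mu$ and on the exponents and constants in the assumptions in force.

**Theorem 1.** *Assume (BK), (RC), (SD) and (KE), and take $\gamma=\gamma_n$. For $n\ge n_0$, with probability at least $1-e^{-c'\ell_n}$, simultaneously for all $r\in[n]$,*
$$\sqrt{\lambda_{r+1}^\star}\le\mathcal E(\widehat G^r)\le\Big(\widehat\sigma_{r+1}\wedge\sqrt{\lambda_{r+1}^\star}\Big)+c\,\varepsilon_n,\qquad \sup_j\Big|\widehat\sigma_j-\sqrt{\lambda_j^\star}\Big|\le c\,\varepsilon_n.\tag{1}$$
*In particular, $\mathcal E(\widehat G^r)\lesssim\varepsilon_n$ for all $r\ge\gamma_n^{-\alpha\beta}$, which includes the KRR estimator.*

*Proof sketch.* The variance in a direction $h$ is governed by $\mathbb E[\mathcal N|Du|^2]$, where $\mathcal N(x)$ is the leverage of the kernel and $u$ is the regularized version of $RZh$. Bounding $Du$ by its supremum gives the rate of [1]. For $\alpha<\tau$ we show that $u$ has energy $O(m^\theta)$ on any set of mass $m$. Since $\mathcal N\lesssim\gamma^{-\tau}$ and $\mathbb E\mathcal N\lesssim\gamma^{-\beta}$, the variance is then only $\gamma^{-\beta_\star}/n$. A net in dimension $\ell_n$ makes this uniform in $h$. The gap is avoided by comparing $\|\widehat Bh\|$ directly with $\|RZh\|$. The full proof is in Appendix B. $\square$

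For example, when $(\alpha,\beta,\tau)=(\frac14,\frac12,1)$ the rate improves from $n^{-1/12}$ to $n^{-1/9}$. The ratio of the two exponents tends to two when $\beta=\tau$ and $\alpha\to0$.

We turn to eigenpairs. The operator $\widehat G$ is self-adjoint and positive semidefinite for the inner product $\langle h,h'\rangle_\sim=\langle h,\widehat W_\gamma h'\rangle_{\mathcal H}$. Let $\widehat\nu_1\ge\widehat\nu_2\ge\dots$ be its eigenvalues, with eigenvectors normalized by $\|\widehat h_i\|_\sim=1$. Put $\widehat\lambda_i=\mu-1/\widehat\nu_i$. For a fixed index $i$, we replace (RC) by a condition on the leading eigenpairs only.

**(RE)** *Regular eigenpairs.* $\|e_j\|_\alpha\le c_e$ for $j\le i$, and $|\nu_j-\nu_i|\ge\Gamma>0$ for $j\ne i$.

For $\alpha>1$, the first part of (RE) follows from (RC) by Proposition 2 below.

**Theorem 2.** *Assume (BK), (SD), (KE) and (RE), and take $\gamma=\gamma_n$. For $n\ge n_0$, with probability at least $1-e^{-c'\ell_n}$,*
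$$\min_\pm\|Z\widehat h_i\pm e_i\|_{\mathcal W}\le c\,\varepsilon_n.$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta-e^{-c'\ell_n}$,*
$$|\widehat\lambda_i-\lambda_i|\le c\,\big(n^{-1/2}+\gamma_n^{\alpha\wedge1}\big)\ln(2/\delta).$$

For $\alpha\le1$ the eigenvalue rate is $n^{-1/2}+\varepsilon_n^2$. Larger regularity can be treated as $\alpha=1$. Hence eigenvalues are learned at rate $n^{-1/2}$ whenever $\alpha\ge\tau^2/(2\tau-\beta)$.

The rate of Theorem 1 can be improved when gradients cannot concentrate.

**Proposition 1.** *In the setting of Theorem 1, let $\alpha<\tau$ and suppose also that $\|DRZh\|_\infty\le c_g\|h\|_{\mathcal H}$ for all $h$. Take $\gamma=(A\ln n/n)^{1/((\alpha+\beta)\vee\tau)}$ with a large enough constant $A$. For $n\ge n_0$, with probability at least $1-4/n$, (1) holds with $\gamma^{\alpha/2}$ in place of $\varepsilon_n$.*

*For Langevin dynamics on $\mathbb R^d$ with smooth $V$ and $\nabla^2V\succeq-\varkappa I$, $\varkappa>0$, the extra hypothesis holds with $c_g$ depending only on $\varkappa,\mu,c_{\mathcal W}$.*

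## 5 Minimax lower bounds

We first record which exponents can occur.

**Proposition 2.** *Assume (BK), (RC), (SD) and (KE) with $\alpha>1$. Then $\|e_j\|_\alpha\le(c_\alpha/\nu_j)^{\alpha/(\alpha-1)}$ for all $j$. Suppose moreover that there is a closed cube in $\mathcal X$ on which $\pi$ has a Lebesgue density bounded above and away from zero, and that $\mathcal W$ contains the smooth functions supported inside it. Then $\alpha\le1+4\beta/d$ and $\alpha<1+4\tau/d$.*

The next theorem covers the whole remaining range.

**Theorem 3.** *Let $\alpha\in(0,2]$ and $0<\beta\le\tau\le1$ satisfy $\alpha\le1+4\beta$ and $\alpha<1+4\tau$. There exist a set $\mathcal X\subset\mathbb R$, which is a countable disjoint union of compact intervals, a $\mathcal C^2$ kernel on $\mathcal X$, and constants $c_{\mathcal W},c_\alpha,c_\beta,c_\tau,c_e,\Gamma$ with the following property.*

*Let $\mathcal P$ consist of the laws $\pi\propto e^{-V}$ on one of these intervals, with $V$ smooth, whose reflected Langevin process satisfies the hypotheses of Theorem 1 and of Theorem 2 for $i=2$ with these constants. Then, for $n\ge n_0$,*
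$$\inf_{\widehat T}\sup_{\pi\in\mathcal P}\mathbb P\big(\|RZ-\widehat T\|_{\mathcal H\to\mathcal W}\ge c\,\varepsilon_n\big)\ge\frac12,\qquad \inf_{\widehat e}\sup_{\pi\in\mathcal P}\mathbb P\Big(\min_\pm\|\widehat e\pm e_2\|_{\mathcal W}\ge c\,\varepsilon_n\Big)\ge\frac12.$$
*The infima run over all estimators, which need not take values in $\mathcal H$.*

*Proof sketch.* For $\alpha<\tau$ we create a region of mass of order $m=\gamma_n^{\tau-\beta}$ on which the target has energy of order $m^\theta$. When also $\beta<\tau$, this region is a narrow potential barrier of height of order $\ln n$. We perturb the density there by about $\gamma_n^{-\beta}$ bumps. The perturbations are hard to detect because few samples fall on the barrier. They still change the target appreciably, because the flux through the barrier is of order one. The full proof is in Appendix C. $\square$

For $\alpha<\tau$ we have $\alpha+\beta_\star=\alpha+\beta+(\tau-\alpha)(\tau-\beta)/\tau$. Thus, when $\alpha\vee\beta<\tau<\alpha+\beta$, generator learning is strictly harder than regression with the same exponents.

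## 6 Conclusion

We determined the minimax rate for energy-norm learning of the resolvent under (BK), (RC), (SD) and (KE), and the corresponding rate for eigenfunctions. Optimality is meant over everything these assumptions allow. The lower bound uses a kernel constructed for the purpose and potentials whose curvature is not uniformly bounded. Proposition 1 shows that a uniform curvature bound can give a faster rate. We do not claim optimality of the eigenvalue rate, or of the remainder in (1) at a single fixed rank. A data-driven choice of $\gamma$ is not addressed here.

---

# Supplementary Material

## A Background

### A.1 Concentration inequalities

Let $\bar Y$ be the mean of $n$ i.i.d. copies of $Y$, and let $t\ge1$. The constants below are universal.

**Talagrand's inequality** [11]. Let $Y$ take values in a separable Hilbert space. Suppose $\|Y\|\le U$, $\mathbb E\|Y\|^2\le S$ and $\sup_{\|y\|\le1}\mathbb E\langle Y,y\rangle^2\le v$. With probability at least $1-e^{-t}$,
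$$\|\bar Y-\mathbb EY\|\lesssim\sqrt{S/n}+\sqrt{vt/n}+Ut/n.\tag{2}$$

**Operator Bernstein inequality** [12, Theorem 7.3.1], [13]. Let $Y$ be a random Hilbert–Schmidt operator. Suppose $\|Y\|\le U$, $\mathbb E\|Y\|_{\rm HS}^2\le S$ and $\|\mathbb EYY^*\|\vee\|\mathbb EY^*Y\|\le v$. With probability at least $1-e^{-t}$,
$$\|\bar Y-\mathbb EY\|\lesssim\sqrt{vt'/n}+Ut'/n,\qquad t'=t+\ln(2+S/v).\tag{3}$$
This form follows from the cited one by adding a rank-one operator of norm $v$ to the variance bounds.

### A.2 Operator inequalities

**Douglas's lemma.** We have $TT^*\preceq c^2T_1T_1^*$ if and only if $T=T_1A$ for some $A$ with $\|A\|\le c$. Also, if $K=TT^*$ is injective, then $\|K^{-1/2}v\|=\inf\{\|g\|:Tg=v\}$.

**Heinz–Kato interpolation.** Let $A_0,A_1$ be positive self-adjoint operators. Suppose $\|T\|\le c_0$ and $\|A_1Tf\|\le c_1\|A_0f\|$ on the domain of $A_0$. Then $\|A_1^tTf\|\le c_0^{1-t}c_1^t\|A_0^tf\|$ for $t\in[0,1]$.

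**Weyl's inequalities.** A compact operator with eigenvalues $\zeta_j$, ordered by decreasing modulus, and singular values $s_j$ satisfies $\prod_{j\le k}|\zeta_j|\le\prod_{j\le k}s_j$ and $\sum_j|\zeta_j|^t\le\sum_js_j^t$ for all $k$ and $t>0$.

**Jentzsch's theorem.** A compact self-adjoint integral operator with an a.e. positive kernel has a positive and simple largest eigenvalue, with an a.e. positive eigenfunction.

### A.3 Multiple testing

For $N\ge8$ there are $\omega^0=0,\omega^1,\dots,\omega^M\in\{0,1\}^N$, with $M\ge2^{N/8}$, at pairwise Hamming distance at least $N/8$ [14, Lemma 2.9].

Suppose laws $P_0,\dots,P_M$ have parameters at pairwise semi-distance at least $2\varrho$, and ${\rm KL}(P_j,P_0)\le0.12\ln M$ for all $j$. If $M$ is large enough, every estimator errs by at least $\varrho$ with probability at least $1/2$ under some $P_j$ [14, Theorem 2.5].

## B Learning bounds

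Throughout this appendix, $\gamma\le1$, $\varepsilon=\gamma^{\alpha/2}$ and $b=\gamma^{-(\tau-\alpha)_+/2}$. Suprema are essential suprema under $\pi$. By separability, $\Phi(x)$ vanishes on $\ker Z$ for a.e. $x$.

### B.1 Main assumptions

By Douglas's lemma, (RC) means $C=W^{(1+\alpha)/2}A_\alpha$ with $\|A_\alpha\|\le c_\alpha$. Since $\langle Ch,h_j\rangle=\sigma_j\langle RZh,z_j\rangle_{\mathcal W}$, it is equivalent to
$$\|RZh\|_\alpha\le c_\alpha\|h\|_{\mathcal H}\qquad\text{for all }h\in\mathcal H.\tag{4}$$
By Cauchy–Schwarz, (KE) gives $\|Df\|_\infty^2\le c_\tau\|f\|_\tau^2$.

Define the whitened feature and the leverage by
$$\xi(x)=\Phi(x)W_\gamma^{-1/2},\qquad \mathcal N(x)=\|\xi(x)\|_{\rm HS}^2=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\gamma}|Dz_j(x)|^2.$$
As in [1, 8],
$$\mathbb E[\xi^*\xi]\preceq I,\qquad \|\mathcal N\|_\infty\le c_\tau\gamma^{-\tau},\qquad \mathbb E\mathcal N\lesssim\gamma^{-\beta}.\tag{5}$$
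The second bound uses $t/(1+t)\le t^\tau$. The third follows from (SD) when $\beta<1$, and from $\operatorname{tr}W\le c_{\mathcal W}$ when $\beta=1$.

**Lemma 1 (localization of energy).** *For every bounded $F\ge0$ and every $f$ with $\|f\|_\alpha\le1$,*
$$\mathbb E\big[F|Df|^2\big]\lesssim\|F\|_\infty^{1-\theta}(\mathbb EF)^\theta.$$

*Proof.* If $\alpha\ge\tau$, then $\theta=1$ and $\|Df\|_\infty\lesssim1$.

Let $\alpha<\tau$ and $\mathbb EF>0$. For $t>0$, write $f=f_1+f_2$, where $f_1$ is the projection onto the $z_j$ with $\sigma_j^2>t$. Then $\|Df_1\|_\infty^2\le c_\tau t^{\alpha-\tau}$ and $\mathbb E|Df_2|^2\le t^\alpha$. Therefore
$$\mathbb E[F|Df|^2]\le2c_\tau t^{\alpha-\tau}\,\mathbb EF+2t^\alpha\|F\|_\infty.$$
Choose $t^\tau=\mathbb EF/\|F\|_\infty$. $\square$

### B.2 Bounding the bias

For $f\in\mathcal W$ let $f_\gamma=W_\gamma^{-1}Z^*f\in\mathcal H$. The population estimator $G_\gamma=W_\gamma^{-1}C$ satisfies $G_\gamma h=(RZh)_\gamma$.

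**Lemma 2.** *If $\|f\|_\alpha\le1$, then*
$$\|f-Zf_\gamma\|_{\mathcal W}\le\varepsilon,\qquad \|Zf_\gamma\|_\alpha\le1,\qquad \|Df_\gamma\|_\infty\lesssim b.$$
*Under (RC), $\|RZ-ZG_\gamma\|\le c_\alpha\varepsilon$ and $\|\Phi(x)G_\gamma\|_{\rm HS}\lesssim b$ a.e.*

*Proof.* The map $f\mapsto Zf_\gamma$ multiplies the $j$-th coefficient by $\sigma_j^2/(\sigma_j^2+\gamma)$. The first three claims follow from (KE) and
$$\frac{\gamma\sigma_j^\alpha}{\sigma_j^2+\gamma}\le\varepsilon,\qquad \frac{\sigma_j^{2+\alpha-\tau}}{\sigma_j^2+\gamma}\lesssim b.$$
The fourth then follows from (4). Finally, $G_\gamma=W_\gamma^{-1}W^{(1+\alpha)/2}A_\alpha$ gives
$$\|\Phi(x)G_\gamma\|_{\rm HS}^2\le c_\alpha^2\sum_j\Big(\frac{\sigma_j^{2+\alpha-\tau}}{\sigma_j^2+\gamma}\Big)^2\sigma_j^{2\tau}|Dz_j(x)|^2\lesssim b^2.\qquad\square$$

### B.3 Bounding the variance

Now take $\gamma=\gamma_n$ and write $\ell=\ell_n$. The definitions give
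$$\gamma^{-\beta_\star}=b^2\ell,\qquad b^2\ell/n=\varepsilon^2,\qquad n\gamma^\tau\ge\ell.\tag{6}$$
Consequently, for $A\ge1$, the right side of (2) with $t=A\ell$ is $\lesssim A\varepsilon$ whenever
$$U\lesssim\gamma^{-\tau/2}b,\qquad S\lesssim\gamma^{-\beta_\star},\qquad v\lesssim b^2.\tag{7}$$

We need to control four operators:
$$\Delta_C=W_\gamma^{-1/2}(\widehat C-C)W_\gamma^{-1/2},\qquad \Delta_W=W_\gamma^{-1/2}(\widehat W-W)W_\gamma^{-1/2},$$
$$M_1=W_\gamma^{-1/2}(\widehat C-C),\qquad M_2=W_\gamma^{-1/2}(\widehat W-W)G_\gamma.$$
The next two lemmas do not use (RC).

**Lemma 3.** *Fix $\eta>0$. For $n\ge n_0$, with probability at least $1-e^{-c'\ell}$, we have $\|\Delta_C\|\vee\|\Delta_W\|\le\eta$. Here $c'$ and $n_0$ also depend on $\eta$.*

*Proof.* Apply (3) to $Y=\xi^*\xi$ and to $Y=\mu^{-1}\xi^*\Pi\xi$. By (5), we may take $U\asymp v\asymp\gamma^{-\tau}$ and $S\asymp\gamma^{-2\tau}$. By (6), both norms are $\lesssim\sqrt{t'/\ell}+t'/\ell$, where $t'=t+O(\ln n)$. Take $t$ to be a small multiple of $\ell$. $\square$

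**Lemma 4.** *Fix $f$ with $\|f\|_\alpha\le1$, and let $A\ge1$. With probability at least $1-2e^{-A\ell}$,*
$$\|W_\gamma^{-1/2}(\widehat W-W)f_\gamma\|+\|W_\gamma^{-1/2}(\widehat C-C)f_\gamma\|\lesssim A\varepsilon.$$

*Proof.* The two vectors are the centered means of $Y=\xi^*Df_\gamma$ and $Y=\mu^{-1}\xi^*\Pi Df_\gamma$. In both cases $\|Y\|^2\lesssim\mathcal N|Df_\gamma|^2$. By Lemma 2 and (5), $\|Y\|\lesssim\gamma^{-\tau/2}b$, and $\mathbb E\langle Y,y\rangle^2\lesssim b^2\,\mathbb E|\xi y|^2\le b^2$ for unit $y$. Lemma 1 with $F=\mathcal N$ gives
$$\mathbb E\|Y\|^2\lesssim\gamma^{-(1-\theta)\tau-\theta\beta}=\gamma^{-\beta_\star}.$$
Thus (7) holds. $\square$

**Lemma 5.** *Under (RC), for $n\ge n_0$, with probability at least $1-e^{-c'\ell}$, we have $\|M_1\|+\|M_2\|\lesssim\varepsilon$.*

*Proof.* Each $M_k$ is the centered mean of $Y=\xi^*\Psi_k$, where $\Psi_1=\mu^{-1}\Pi\Phi$ and $\Psi_2=\Phi G_\gamma$.

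*Bounded case.* We have $\|\Psi_1\|_{\rm HS}\lesssim1$ always, and $\|\Psi_2\|_{\rm HS}\lesssim1$ when $\alpha\ge\tau$. In these cases apply (2) in the space of Hilbert–Schmidt operators. By (5), $U\lesssim\gamma^{-\tau/2}$ and $S\lesssim\gamma^{-\beta}\le\gamma^{-\beta_\star}$. For $\|T\|_{\rm HS}\le1$,
$$\mathbb E\langle Y,T\rangle_{\rm HS}^2=\mathbb E\langle\Psi_k,\xi T\rangle_{\rm HS}^2\lesssim\mathbb E\|\xi T\|_{\rm HS}^2\le1.$$
Thus (7) holds.

It remains to bound $M_2$ when $\alpha<\tau$. Let $E=\operatorname{span}(h_1,\dots,h_{\lceil\ell\rceil})$.

*On $E$.* The unit sphere of $E$ has a $\frac12$-net with at most $5^{\lceil\ell\rceil}\le e^{4\ell}$ points. For each point $h$ of the net, apply Lemma 4 with $f=RZh/c_\alpha$ and $A=5$. A union bound gives $\|M_2|_E\|\lesssim\varepsilon$ with probability at least $1-2e^{-\ell}$.

*On $E^\perp$.* We have $M_2=\Delta_WW_\gamma^{-1/2}Z^*RZ$ and $\|W_\gamma^{-1/2}Z^*\|\le1$. On the event $\|\Delta_W\|\le1$ from Lemma 3, every unit $h\perp E$ satisfies
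$$\|M_2h\|\le\mu^{-1}\|Zh\|_{\mathcal W}\lesssim\ell^{-1/(2\beta)}=\gamma^{\theta/2}\le\varepsilon.$$
Here we used (SD) and $\theta=\alpha/\tau\ge\alpha$. $\square$

### B.4 Proof of Theorem 1

By Lemmas 3 and 5, we may work on the event
$$\|\Delta_W\|\le\tfrac12,\qquad \|M_1\|+\|M_2\|\lesssim\varepsilon.\tag{8}$$
The rest of the proof is deterministic.

*The KRR estimator.* We have $\widehat W_\gamma\succeq W_\gamma/2$ and, as in [1], $\widehat G-G_\gamma=\widehat W_\gamma^{-1}W_\gamma^{1/2}(M_1-M_2)$. Hence
$$\|Z(\widehat G-G_\gamma)\|\le\sqrt2\,\|\widehat W_\gamma^{1/2}(\widehat G-G_\gamma)\|\le2\|M_1-M_2\|\lesssim\varepsilon.\tag{9}$$
Together with Lemma 2, this gives $\mathcal E(\widehat G)\lesssim\varepsilon$.

*Comparison of norms.* Let $\|h\|_{\mathcal H}=1$, $u=RZh$ and $B=W_\gamma^{1/2}G_\gamma$. Then
$$\|u\|_{\mathcal W}^2-\|Bh\|^2=\langle u,u-Zu_\gamma\rangle_{\mathcal W},\qquad \|\widehat W_\gamma^{1/2}G_\gamma h\|^2-\|Bh\|^2=\langle Bh,M_2h\rangle.$$
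For nonnegative numbers, $|x^2-y^2|\le xt$ implies $|x-y|\le t$. Apply this to both identities. Since $\widehat B=\widehat W_\gamma^{1/2}\widehat G$, combining the results with (9) gives
$$\big|\,\|\widehat Bh\|-\|RZh\|_{\mathcal W}\big|\le c\,\varepsilon\|h\|_{\mathcal H}\qquad\text{for all }h\in\mathcal H.\tag{10}$$
The min–max formula for singular values now yields the second part of (1).

*The RRR estimator.* Write $\widehat G^r=\widehat G\widehat P$, where $\widehat P$ projects onto the $r$ selected right singular vectors of $\widehat B$. Then $\|\widehat B(I-\widehat P)\|=\widehat\sigma_{r+1}$ and
$$RZ-Z\widehat G^r=RZ(I-\widehat P)+(RZ-Z\widehat G)\widehat P.$$
By (10), $\mathcal E(\widehat G^r)\le\widehat\sigma_{r+1}+c\varepsilon+\mathcal E(\widehat G)$. With the singular value bound, this proves the upper bound in (1).

The lower bound in (1) is the Eckart–Young theorem. The last assertion follows from $\lambda_j^\star\le\mu^{-2}\sigma_j^2$ and (SD). $\square$

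### B.5 Spectral learning rates: proof of Theorem 2

We use a residual argument in the inner product $\langle\cdot,\cdot\rangle_\sim$. The second-order accuracy of Rayleigh quotients is classical in Galerkin theory [15].

Write $e=e_i$, $\nu=\nu_i$ and $g=e_\gamma$, and note that $\nu\ge\Gamma$. Work on the events of Lemma 3, with a small constant $\eta\le\frac12$, and of Lemma 4, with $f=e/c_e$ and $A=1$.

*Step 1: no spurious eigenvalues.* If $Zh\perp e_1,\dots,e_i$, then $\langle h,Ch\rangle\le\nu_{i+1}\langle h,W_\gamma h\rangle$. The min–max principle gives
$$\widehat\nu_{i+1}\le(\nu_{i+1}+\eta)/(1-\eta).$$
If $i>1$, take a unit $f\in\operatorname{span}(e_1,\dots,e_{i-1})$. Then $\langle f_\gamma,W_\gamma f_\gamma\rangle\le1$, and Lemma 2 gives $\langle f_\gamma,Cf_\gamma\rangle\ge\nu_{i-1}-c\varepsilon$. Since $f\mapsto f_\gamma$ is injective,
$$\widehat\nu_{i-1}\ge(\nu_{i-1}-c\varepsilon-\eta)/(1+\eta).$$
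For small $\eta$ and large $n$, it follows that $|\widehat\nu_j-\nu|\ge\Gamma/2$ for all $j\ne i$.

*Step 2: the eigenfunction.* We have
$$(C-\nu W_\gamma)g=Z^*R(Zg-e).\tag{11}$$
Lemmas 2 and 4 therefore give
$$\|(\widehat G-\nu I)g\|_\sim=\|\widehat W_\gamma^{-1/2}(\widehat C-\nu\widehat W_\gamma)g\|\lesssim\varepsilon,$$
$$\|g\|_\sim^2=\langle e,Zg\rangle_{\mathcal W}+\langle g,(\widehat W-W)g\rangle=1+O(\varepsilon).$$
Decompose $g=a\widehat h_i+g^\perp$ orthogonally for $\langle\cdot,\cdot\rangle_\sim$. By Step 1, $\|g^\perp\|_\sim\lesssim\varepsilon$, and so $|a|=1+O(\varepsilon)$. Since $\|Zh\|_{\mathcal W}\le\sqrt2\|h\|_\sim$ and $\|Zg-e\|_{\mathcal W}\lesssim\varepsilon$, the first claim follows.

*Step 3: the eigenvalue.* The same decomposition gives
$$a^2(\widehat\nu_i-\nu)=\langle g,(\widehat C-\nu\widehat W_\gamma)g\rangle-\langle g^\perp,(\widehat G-\nu I)g\rangle_\sim.$$
The last term is $O(\varepsilon^2)$. By (11), the expectation of the first term is $-\nu\langle e,e-Zg\rangle_{\mathcal W}+O(\varepsilon^2)$, and
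$$\langle e,e-Zg\rangle_{\mathcal W}=\sum_j\frac{\gamma}{\sigma_j^2+\gamma}\langle e,z_j\rangle_{\mathcal W}^2\lesssim\gamma^{\alpha\wedge1}.$$

The fluctuation of the first term is the centered mean of $Y=g(x)^2-\nu|Dg(x)|^2$, where $|Y|\lesssim|Dg|^2\lesssim b^2$. If $\alpha\ge\tau$, then $\mathbb EY^2\lesssim1$. Otherwise, Lemma 1 with $F=\mathbb 1_{\{|Dg|>t\}}$ gives $\pi(|Dg|>t)\lesssim t^{-2/(1-\theta)}$. Integrating this tail up to $cb$ yields
$$\mathbb EY^2\lesssim\mathbb E|Dg|^4\lesssim\begin{cases}1,&\theta>1/2,\\ \gamma^{2\alpha-\tau}\ln n,&\theta\le1/2.\end{cases}$$
By (6), in all cases $\mathbb EY^2/n\lesssim n^{-1}+\varepsilon^4$ and $b^2/n\le\varepsilon^2$. The scalar Bernstein inequality bounds the fluctuation by $c(n^{-1/2}+\varepsilon^2)\ln(2/\delta)$ with probability at least $1-\delta$.

This proves the stated bound for $|\widehat\nu_i-\nu|$. The residual bound of Step 2 also gives $|\widehat\nu_i-\nu|\lesssim\varepsilon$, so $\widehat\nu_i\ge\Gamma/2$. Hence $|\widehat\lambda_i-\lambda_i|\le2\Gamma^{-2}|\widehat\nu_i-\nu|$. $\square$

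### B.6 Proof of Proposition 1

Here $n\gamma^\tau\wedge n\gamma^{\alpha+\beta}\ge A\ln n$. For large $A$, the proof of Lemma 3 with $t=\ln n$ gives $\|\Delta_W\|\le\frac12$.

For unit $h$ and $u=RZh$, write $Du_\gamma=Du+D(Zu_\gamma-u)$. By (5) and Lemma 2,
$$\mathbb E[\mathcal N|Du_\gamma|^2]\lesssim\gamma^{-\beta}+\gamma^{\alpha-\tau}.$$
Hence (3) applies to $Y=\xi^*\Psi_k$, $k=1,2$, with
$$U\asymp\gamma^{\alpha/2-\tau},\qquad v\asymp\gamma^{-\beta}+\gamma^{\alpha-\tau},\qquad S\asymp b^2\gamma^{-\beta}.$$
Taking $t=\ln n$ gives (8), and Section B.4 applies.

If $\nabla^2V\succeq-\varkappa I$, the reverse local Poincaré inequality [16, Theorem 4.7.2] gives
$$|\nabla e^{tL}h|^2\le\frac{\varkappa}{1-e^{-2\varkappa t}}\|h\|_\infty^2.$$
Integrate the square root against $e^{-\mu t}dt$. Then use $\|Rh\|_\infty\le\|h\|_\infty/\mu$ and $\mu\|h\|_\infty^2\le c_{\mathcal W}\|h\|_{\mathcal H}^2$. $\square$

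## C Lower bounds

### C.1 Proof of Proposition 2

We compare the spectra of the resolvent in two norms, as in the Krein–Lax theory of symmetrizable operators.

The operator $G=W^{(\alpha-1)/2}A_\alpha$ satisfies $ZG=RZ$. It is compact, with singular values at most $c_\alpha\sigma_j^{\alpha-1}$. Since $G^*Z^*=Z^*R$ and $Z^*$ is injective, the $Z^*e_j$ are linearly independent eigenvectors of $G^*$ with eigenvalues $\nu_j$.

Thus $\dim\ker(G-\nu_jI)=\dim\ker(G^*-\nu_jI)\ge\dim\ker(R-\nu_jI)$. The range of $G$ lies in $(\ker Z)^\perp$, so $Z$ maps $\ker(G-\nu_jI)$ injectively into $\ker(R-\nu_jI)$, and hence onto it. Therefore $e_j\in Z\mathcal H$. By (4) and Hölder's inequality,
$$\nu_j\|e_j\|_\alpha\le c_\alpha\|e_j\|_1\le c_\alpha\|e_j\|_\alpha^{1/\alpha}.$$
This proves the first claim.

Testing with $j$ disjoint bumps of width of order $j^{-1/d}$ in the cube gives $\nu_j\ge c_\pi j^{-2/d}$ for some $c_\pi>0$. Weyl's product inequality and (SD) give $\nu_j\lesssim j^{-(\alpha-1)/(2\beta)}$. Hence $\alpha\le1+4\beta/d$.

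Integrating (KE) gives $\sum_j\sigma_j^{2\tau}<\infty$. Weyl's sum inequality then gives $\sum_j\nu_j^{2\tau/(\alpha-1)}<\infty$, which forces $\alpha<1+4\tau/d$. $\square$

### C.2 The distributions and the kernel

We first build one model on $[0,1]$ for each large $n$. All constants are uniform in $n$ and in the index $\omega$ below. Write $\gamma=\gamma_n$, $\varepsilon=\varepsilon_n$ and $N=\lceil\gamma^{-\beta}\rceil$.

Observables on $[0,1]$ are extended to even $2$-periodic functions, so their derivatives are odd. From now on, $\|\cdot\|$ applied to a function is the norm of $L^2([0,1],dy)$.

**Distributions.** Let $\mathcal I=[\frac25,\frac35]$. Fix smooth, even, $2$-periodic, nonnegative functions $\chi,\varphi,\zeta$ with the following properties on $[0,1]$:

- $\chi$ vanishes exactly on $\mathcal I$, and $\int_0^1\chi=1$;
- $\varphi=1$ on $[\frac13,\frac23]$;
- $\zeta>0$ on $[0,\frac14]$, and $\varphi\zeta=0$.

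If $\alpha<\tau$, set $m=\gamma^{\tau-\beta}$. If $\alpha\ge\tau$, set $m=1$ and replace $\zeta$ by $0$. Define
$$q=m+(1-m)\chi,\qquad w_0=m^{\theta/2},\qquad w=w_0+\zeta,\qquad \kappa=\frac{\varepsilon}{10w_0}.$$
Then $q=m$ and $w=w_0$ on $\mathcal I$. Also, $q\ge m$ everywhere and $q\gtrsim1$ outside $[\frac13,\frac23]$. Each derivative of $q$ and $w$ is bounded uniformly in $n$. When $\alpha<\tau$ we have $\kappa=\gamma^{\theta\beta/2}/10$. In both cases,
$$m\le w_0\le1,\qquad \gamma^\tau N\le2m,\qquad nm\kappa^2\le N/100,\qquad \kappa\to0.\tag{12}$$

Fix a nonzero $\psi\in\mathcal C_c^\infty(0,1)$ with $\int\psi=0$ and $|\psi|\le1$. Divide $\mathcal I$ into $N$ equal cells. Let $\psi_k$ be the copy of $\psi$ on the $k$-th cell, with the same amplitude. For $\omega\in\{0,1\}^N$ set
$$\rho_\omega=1+\kappa\sum_k\omega_k\psi_k,\qquad \pi_\omega=q\rho_\omega\,dy,\qquad s=\frac1{w\sqrt q}.$$
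Each $\pi_\omega$ is a probability measure. Its energy space is $H^1(0,1)$, with
$$\|f\|_{\mathcal W}^2=\mu\int f^2q\rho_\omega+\int(f'/w)^2\rho_\omega.$$

Since $\int|f'|\lesssim\|f'/w\|$, this norm is equivalent to $\|f\|_\infty+\|f'/w\|$. It is therefore also equivalent to the norm
$$\|f\|_*^2=\Big(\int f\Big)^2+\|f'/w\|^2,$$
which does not depend on $\omega$.

In the coordinate $x=\int_0^yw\sqrt q$, which does not depend on $\omega$ either, we have $s\partial_y=\partial_x$. The process is thus a reflected Langevin diffusion with the smooth potential $V=-\ln(\sqrt q\,\rho_\omega/w)$. We continue to compute in the coordinate $y$.

**Kernel.** Take $a=2/\beta$ if $\alpha\le1$, and $a=2/(\alpha-1)$ otherwise. The hypotheses of Theorem 3 give
$$a\ge2,\qquad 2a\beta\ge1,\qquad 2a\tau>1,\qquad \alpha\le1+2/a.\tag{13}$$

Let $\Lambda_N=(1-N^{-2}\partial_y^2)^{1/2}$ on periodic functions. It preserves parity, and multiplies the $j$-th sine or cosine mode by a number $\asymp1+j/N$. Put $|f|_{t,N}=\|\Lambda_N^tf\|$ and $|f|_t=|f|_{t,1}$. The Leibniz rule and interpolation give, uniformly in $N\ge1$,
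$$|gf|_{t,N}\lesssim\max_{0\le j\le\lceil t\rceil}\big(N^{-j}\|g^{(j)}\|_\infty\big)\,|f|_{t,N}.\tag{14}$$
In particular, multiplication by $\rho_\omega^{\pm1}-1$ has norm $\lesssim\kappa$ for $|\cdot|_{t,N}$.

Define
$$K_1=\Lambda_1^{-2a}+\gamma\Lambda_N^{-2a},\qquad K_m=m^{1/\tau}\Lambda_1^{-2a}+\gamma\Lambda_N^{-2a},\qquad K=\zeta\Lambda_1^{-2a}\zeta+K_m,$$
where $K$ acts on odd functions. Let $\mathcal H$ consist of the even functions for which
$$\|f\|_{\mathcal H}^2=\Big(\int f\Big)^2+\|K^{-1/2}(f'/w)\|^2<\infty.$$
By Douglas's lemma,
$$\|K^{-1/2}v\|^2=\inf\Big\{|v_1|_a^2+|v_2|_a^2+|v_3|_{a,N}^2:\ v=\zeta v_1+m^{1/(2\tau)}v_2+\gamma^{1/2}v_3\Big\}.\tag{15}$$
The analogous two-term formulas hold for $K_1$ and $K_m$.

The space $\mathcal H$ embeds continuously in $H^3$, so it is an RKHS with a $\mathcal C^2$ kernel. It is dense in $\mathcal W$ because $K$ is injective. It does not depend on $\omega$.

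### C.3 Verifying the assumptions

**Lemma 6.** *Under every $\pi_\omega$, for $t\in[0,2]$,*
$$\|f\|_t^2\asymp\Big(\int f\Big)^2+\|K^{-t/2}(f'/w)\|^2.\tag{16}$$
*Moreover, (SD), (KE) and (BK) hold with uniform constants.*

*Proof.* If $\mathcal W$ carries the norm $\|\cdot\|_*$, the map $f\mapsto(\int f,f'/w)$ is unitary and turns $ZZ^*$ into $1\oplus K$. In that case (16) is an equality.

Passing to the equivalent energy norm preserves (16) for $t\le1$, by interpolation. For $t\in[1,2]$, use $\|Zh\|_t=\|W^{-(t-1)/2}h\|_{\mathcal H}$. The two versions of $W$ are comparable in the operator order, and $x\mapsto x^{t-1}$ is operator monotone. This proves (16), and also $\sigma_j^2\asymp\lambda_j(1\oplus K)$.

*(SD).* Two of the three summands of $K$ have $j$-th eigenvalue $\lesssim j^{-2a}\le j^{-1/\beta}$. For $\gamma\Lambda_N^{-2a}$, the $j$-th eigenvalue is
$$\lesssim\gamma(1+j/N)^{-2a}\le\gamma(N/j)^{1/\beta}\lesssim j^{-1/\beta}.$$
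The $(3j-2)$-th eigenvalue of $K$ is at most the sum of these three.

*(KE) and (BK).* By (12) and $2a\tau>1$,
$$\operatorname{tr}K_1^\tau\lesssim1,\qquad \operatorname{tr}K_m^\tau\lesssim m+\gamma^\tau N\lesssim m.$$
By (14), (15) and $\varphi\zeta=0$,
$$\|K_1^{-1/2}v\|+\|K_m^{-1/2}(\varphi v)\|\lesssim\|K^{-1/2}v\|.$$
Interpolation gives the same inequality with exponent $-\tau/2$. Cauchy–Schwarz in the sine basis then yields
$$\|v\|_\infty^2\lesssim\|K^{-\tau/2}v\|^2,\qquad \|\varphi v\|_\infty^2\lesssim m\|K^{-\tau/2}v\|^2.$$

For $v=f'/w$ we have $|sf'|^2=v^2/q$. Use the first bound outside $[\frac13,\frac23]$ and the second inside. With (16), this gives $\|Df\|_\infty\lesssim\|f\|_\tau$. By duality, applied to each of the two components of $D$, this is (KE). Since $\sigma_1\lesssim1$, it also gives (BK). $\square$

For $u\in\mathcal W$ define the *flux* $J=\rho_\omega u'/w^2$. If $u=RZh$, or if $Lu=\lambda u$, the weak form of the equation reads
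$$u'=\frac{w^2}{\rho_\omega}J,\qquad J'=q\rho_\omega\,g,\qquad J(0)=J(1)=0,\tag{17}$$
with $g=\mu u-h$ or $g=\lambda u$, respectively. The boundary conditions make the odd periodic extension of $J$ continuous. This classical first-order form was used for spectral estimation of diffusions in [17].

**Lemma 7.** *Suppose (17) holds with $g=\lambda u-h$, where $|\lambda|+\|u\|_*+\|h\|_{\mathcal H}\lesssim1$. Then $\|u\|_\alpha\lesssim1$. In particular, by (4), (RC) holds with a uniform constant.*

*Proof.* For functions of either parity, put $\|f\|_{F_t}=\|K_1^{-t/2}f\|$. For $t$ in a bounded range, comparing Fourier multipliers gives
$$\|f\|_{F_t}\asymp\inf\big\{|f_1|_{at}+|f_2|_{at,N}:\ f=f_1+\gamma^{t/2}f_2\big\},\tag{18}$$
$$|f|_{at,N}\lesssim\|f\|_{F_t},\qquad \|f\|_{F_{t+1/a}}\lesssim\|f\|+\|f'\|_{F_t}.\tag{19}$$
The last inequality uses $K_1^{-1/(2a)}\preceq\Lambda_1$. Since $K_1\preceq2I$, these norms increase with $t$ up to constants.

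*Multipliers.* By (14) and (18), multiplication by $q$ or $w$ is uniformly bounded on each $F_t$. Now write
$$q\rho_\omega=q+m(\rho_\omega-1),\qquad w^2/\rho_\omega=w^2+w_0^2(\rho_\omega^{-1}-1).$$
For $t\le\alpha$, both $m\kappa$ and $w_0^2\kappa$ are at most $\varepsilon\le\gamma^{t/2}$. By (14) and (19), the contributions of the second terms can be placed in the $f_2$ part of (18). So multiplication by $q\rho_\omega$ or $w^2/\rho_\omega$ is uniformly bounded on $F_t$ for $t\le\alpha$.

*Bootstrap.* The proof of Lemma 6 gives $\|h'/w\|_{F_1}\lesssim1$, so $\|h\|_{F_{1+1/a}}\lesssim1$. Let $\bar t=\alpha\wedge(1+1/a)$. If $\|u\|_{F_t}\lesssim1$ for some $t\le\bar t$, then (17) and (19) give first $\|J\|_{F_{t+1/a}}\lesssim1$ and then $\|u\|_{F_{t+1/a}}\lesssim1$. Starting from $t=0$, we reach $t=\bar t$ in a bounded number of steps. By (13), $\bar t+1/a\ge\alpha$. Hence $\|J\|_{F_\alpha}\lesssim1$.

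*Conclusion.* Write $J=J_1+\varepsilon J_2$ with odd $J_1,J_2$ and $|J_1|_{a\alpha}+|J_2|_{a\alpha,N}\lesssim1$. Since $w_0\kappa\le\varepsilon$,
$$u'/w=wJ+w_0(\rho_\omega^{-1}-1)J=\zeta J_1+w_0J_1+\varepsilon J_3,\qquad |J_3|_{a\alpha,N}\lesssim1.$$
If $\alpha\ge\tau$, then $\zeta=0$ and $K=K_1$, so (16) and (18) finish the proof.

If $\alpha<\tau$, then $\alpha<1$. Interpolating each of the three terms of (15) with the $L^2$ bound gives
$$\|K^{-\alpha/2}(\zeta J_1)\|\lesssim|J_1|_{a\alpha},\qquad \|K^{-\alpha/2}J_1\|\le m^{-\alpha/(2\tau)}|J_1|_{a\alpha},\qquad \|K^{-\alpha/2}J_3\|\le\varepsilon^{-1}|J_3|_{a\alpha,N}.$$
Since $w_0=m^{\alpha/(2\tau)}$, (16) again gives $\|u\|_\alpha\lesssim1$. $\square$

### C.4 The flux through the barrier

Fix a nonzero smooth $v_\circ\ge0$ supported in $[\frac18,\frac14]$, and extend it to be odd. Define $h_\circ$ by $h_\circ'=wv_\circ$ and $\int h_\circ=0$. By (15), $\|h_\circ\|_{\mathcal H}\lesssim1$; when $\zeta\not\equiv0$, write $v_\circ=\zeta\cdot(v_\circ/\zeta)$. Also, $\int h_\circ'\gtrsim1$.

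**Lemma 8.** *For large $n$, (RE) holds for $i=2$ with uniform constants. The fluxes of $RZh_\circ$ and of $e_2$, with a suitable sign, satisfy $J\gtrsim1$ on $\mathcal I$.*

*Proof.* Use the mass coordinate $z=\int_0^yq\rho_\omega\in[0,1]$, and write dots for derivatives in $z$. The interval $y\in[\frac18,\frac35]$ is mapped into $[c,1-c]$. Put $Q=w^2/(q\rho_\omega^2)$, so that $\int Q\,dz=\int w^2/\rho_\omega\,dy\lesssim1$.

*Resolvent.* By (17), $-\ddot J+\mu QJ=\dot h_\circ\ge0$, with zero boundary values. Let $\Theta_0,\Theta_1$ solve $\ddot\Theta=\mu Q\Theta$ with
$$\Theta_0(0)=\Theta_1(1)=0,\qquad \dot\Theta_0(0)=-\dot\Theta_1(1)=1.$$
Convexity gives $\Theta_0(z)\ge z$ and $\Theta_1(z)\ge1-z$. Grönwall's inequality gives $\Theta_0(1)\le\exp(\mu\int Q\,dz)\lesssim1$. The Green function $\Theta_0(z\wedge z')\Theta_1(z\vee z')/\Theta_0(1)$ is therefore $\gtrsim1$ on $[c,1-c]^2$. Hence $J\gtrsim\int h_\circ'\gtrsim1$ on $\mathcal I$.

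*Eigenvalues.* By (17), the nonconstant eigenfunctions of $L$ correspond bijectively to the solutions of $-\ddot J=|\lambda|QJ$ with zero boundary values. So the numbers $1/|\lambda_j|$, $j\ge2$, are the eigenvalues of the integral operator on $L^2(dy)$ with kernel
$$\frac{w(y)w(y')}{\sqrt{\rho_\omega(y)\rho_\omega(y')}}\,\big(z(y)\wedge z(y')\big)\big(1-z(y)\vee z(y')\big).$$

As $n\to\infty$, we have $\kappa\to0$, and either $m\equiv1$ or $m\to0$. This kernel therefore converges uniformly in $(y,y',\omega)$. The limit has the same form with $\rho_\omega=1$, and with $(w,z)$ replaced by $(1+\zeta,\,y)$ or by $(\zeta,\,\int_0^y\chi)$.

The limit kernel is positive a.e. on the square of the set where the limit of $w$ is positive, and vanishes elsewhere. By Jentzsch's theorem, its largest eigenvalue is positive and simple. Eigenvalues of compact self-adjoint operators are continuous in the operator norm. Hence, for large $n$, $|\lambda_2|\asymp1$ and $\nu_2$ is uniformly separated from $\nu_1$ and $\nu_3$. Lemma 7 with $h=0$ gives $\|e_1\|_\alpha+\|e_2\|_\alpha\lesssim1$. This proves (RE).

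*Eigenfunction.* By Jentzsch's theorem again, the flux of $e_2$ can be taken positive. It is then concave in $z$, so $J\ge\|J\|_\infty\,(z\wedge(1-z))$. Finally,
$$\int QJ^2\,dz=\int(e_2'/w)^2\rho_\omega\,dy=|\lambda_2|\nu_2\gtrsim1.$$
Hence $\|J\|_\infty\gtrsim1$, and so $J\gtrsim1$ on $\mathcal I$. $\square$

### C.5 Proof of Theorem 3

*Separation.* Let $u_\omega$ be either $RZh_\circ$ or $e_2$ under $\pi_\omega$, with the sign from Lemma 8. Let $J_\omega,g_\omega$ be as in (17). Take $\omega,\omega'$ at Hamming distance at least $N/8$, and put $\Delta=\|u_\omega-u_{\omega'}\|_*$.

Each bump has mean zero, so the primitive of $q(\rho_\omega-\rho_{\omega'})$ is $O(\kappa/N)$. Integration by parts gives, for every $y$,
$$\Big|\int_0^yq(\rho_\omega-\rho_{\omega'})f\Big|\lesssim\frac\kappa N\Big(\|f\|_\infty+\int|f'|\Big).\tag{20}$$

We claim that $\|g_\omega-g_{\omega'}\|_\infty\lesssim\Delta+\kappa/N$. For the resolvent this is immediate. For the eigenfunction, $\nu_2=\int u_\omega^2q\rho_\omega$. By (20), the two values of $\nu_2$, and hence of $\lambda_2$, differ by $O(\Delta+\kappa/N)$. The claim follows.

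Integrating (17) and using (20) once more gives
$$\|J_\omega-J_{\omega'}\|_\infty\lesssim\Delta+\kappa/N.$$
On $\mathcal I$ we have $u_\omega'/w=w_0J_\omega/\rho_\omega$. Moreover, $\|\rho_\omega^{-1}-\rho_{\omega'}^{-1}\|\gtrsim\kappa$. By Lemma 8,
$$\Delta\ge w_0\big\|J_\omega(\rho_\omega^{-1}-\rho_{\omega'}^{-1})\big\|_{L^2(\mathcal I)}-2w_0\|J_\omega-J_{\omega'}\|_\infty\ge c\,w_0\kappa-c'\Big(\Delta+\frac{w_0\kappa}N\Big).$$
For large $n$, this yields $\Delta\gtrsim w_0\kappa=\varepsilon/10$.

For eigenfunctions, both fluxes are $\gtrsim1$ on $\mathcal I$. So we also have $\|u_\omega+u_{\omega'}\|_*\gtrsim w_0\ge\varepsilon$, and the separation holds up to sign.

*Information.* Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (12),
$${\rm KL}(\pi_\omega^{\otimes n},\pi_0^{\otimes n})\le n\int q(\rho_\omega-1)^2\le nm\kappa^2\le\frac N{100}\le0.12\ln2^{N/8}.$$
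By Section A.3, every estimator of $RZh_\circ$, or of $e_2$ up to sign, has $\|\cdot\|_*$-error $\gtrsim\varepsilon$ with probability at least $1/2$ under some $\pi_\omega$. The same holds in the equivalent energy norm. An estimator $\widehat T$ of $RZ$ yields the estimator $\widehat Th_\circ$ of $RZh_\circ$, and $\|h_\circ\|_{\mathcal H}\lesssim1$. This proves both lower bounds in the $n$-th model. By Lemmas 6–8, every $\pi_\omega$ satisfies all the hypotheses with constants independent of $n$.

*One kernel for all $n$.* Write each model in its Langevin coordinate $x$. Translate the resulting intervals so that they lie at mutual distance at least one, and let $\mathcal X$ be their union. Use the $n$-th kernel on the $n$-th interval, and set the kernel to zero between different intervals.

For $\pi$ supported on one interval, the other summands of the RKHS lie in $\ker Z$. The assumptions are therefore unaffected, and $\mathcal P$ contains the family $(\pi_\omega)$ for every large $n$. $\square$
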